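\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{example}[theorem]{\bf Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf Optimality of accelerated block splitting among methods with definite inner solves for indefinite least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
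\maketitle

\noindent\hrulefill\\
{\bf Abstract.} Block-splitting preconditioners reduce an indefinite least squares problem with blocks $A_1$ and $A_2$ to a sequence of definite problems. We determine the best worst-case convergence rate of such reductions. A method may know $A_1$ completely, and it accesses $A_2$ through products and through exact least squares solves. The weight and regularization matrices in these solves are arbitrary positive semidefinite matrices, which may be chosen adaptively and at random. Over problems of all sizes with $A_2^TA_2\preceq(1-\gamma)A_1^TA_1$, the number of steps necessary and sufficient for relative error $\varepsilon$ in the norm $\|A_1\cdot\|_2$ is asymptotic to $\ln(1/\varepsilon)/(2\,\mathrm{artanh}\sqrt\gamma)$ as $\varepsilon\to0$. Chebyshev acceleration of the unshifted block triangular splitting attains this number, so no shift or nonnegative reweighting improves even the leading constant. For large $n$ and a small multiple of $n^{1/4}$ steps, the lower bound holds for every $A_1$ of full column rank $n$, with high probability over a dense Gaussian $A_2$.

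\medskip
\noindent{\it\footnotesize Keywords}: {\small Indefinite least squares problem, Block-splitting preconditioner, Weighted least squares, Optimal convergence rate, Lower bound.}

\noindent\hrulefill

\section{Introduction}\label{sec1}

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $(x;y)$ is the vector obtained by stacking $x$ on $y$. The symbols $\succ$ and $\succeq$ refer to the Loewner order, and $\|x\|_P=(x^TPx)^{1/2}$. A real square matrix $F$, symmetric or not, is called positive definite if $F+F^T\succ0$ and positive semidefinite if $F+F^T\succeq0$. The orthogonal projector onto a subspace $\cK$ is $\Pi_\cK$. For a matrix $Z$ we put
\[
\cB(Z)=\begin{pmatrix}0&Z^T\\-Z&0\end{pmatrix},\qquad
\cX(Z)=\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}.
\]
All computations are in exact arithmetic.

Our subject is the indefinite least squares (ILS) problem
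\begin{equation}\label{ils}
\min_{x\in\R^n}(b-Ax)^TH(b-Ax),\qquad
A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\quad
b=\begin{pmatrix}b_1\\b_2\end{pmatrix},\quad H=\diag(I_p,-I_q),
\end{equation}
which arises in total least squares and in $H^\infty$ smoothing. Let $P=A_1^TA_1$ and $S=P-A_2^TA_2$. When $S\succ0$, the unique minimizer is $x^*=S^{-1}A^THb$. We call
\[
\gamma(A)=\lambda_{\min}(P^{-1}S)\in(0,1]
\]
the \emph{gap} of the problem.

Dense problems of moderate size are handled by the direct methods of Chandrasekaran et al.\ \cite{CGS} and Bojanczyk et al.\ \cite{BHP}. For large problems, Liu and Li \cite{LL} studied preconditioned conjugate gradient (CG) methods. Later, Xin and Meng \cite{XM} and Li et al.\ \cite{LXM} constructed block-splitting preconditioners for the equivalent system
\begin{equation}\label{block}
\begin{pmatrix}I&A_1&0\\0&P&A_2^T\\0&A_2&I\end{pmatrix}
\begin{pmatrix}\delta_1\\x\\\delta_2\end{pmatrix}=
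\begin{pmatrix}b_1\\A_1^Tb_1\\b_2\end{pmatrix}.
\end{equation}
Each of them requires inner solves with $P$. Kaveh Shaldehi and Salkuyeh \cite{KS} replaced $P$ by an approximation $\hat P$, in particular by $\alpha I+P$. They gave conditions under which the preconditioned spectrum lies in the disk $|\lambda-1|<1$, and they bounded the number of GMRES iterations by $n+q+1$. Further splittings have since been proposed by Li and Meng \cite{LM} and by Khatun \cite{Kh}.

The inner systems in \cite{XM,LXM,KS} are normal equations of \emph{definite} least squares problems. Their matrices are special cases of
\begin{equation}\label{wls}
D+A^TWA,\qquad D\succeq0,\quad W\succeq0.
\end{equation}
This raises the question of how much can be gained from a better choice of the inner problem. One could vary the shift, include rows of $A_2$, reweight the rows according to the current residual, or use full matrices $D$ and $W$ built from the whole history of the iteration.

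We show that none of these improves the worst-case rate. Put
\[
\varrho_\gamma=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.
\]
On problems with gap at least $\gamma$, the classical Chebyshev acceleration of the unshifted splitting has relative error at most $2\varrho_\gamma^k$ in the $P$-norm after $k$ steps. We prove that no method, deterministic or randomized, that accesses $A_2$ through $k$ pairs of products or exact solves with matrices \eqref{wls} can guarantee an error below $\varrho_\gamma^{k+1}/\sqrt2$ on problems of all sizes (Theorem \ref{main} and Corollary \ref{minimax}). The sign condition is essential, since one solve with $W=H$ and $D=0$ gives $x^*$.

The closest earlier lower bounds concern methods that use only products. They are due to Nemirovsky \cite{Ne} for deterministic methods, and to Braverman et al.\ \cite{BHSW}, Derezi\'nski et al.\ \cite{DEM} and Shamir \cite{Sh}, among others, for randomized ones. Woodworth and Srebro \cite{WS} also allow proximal steps, which correspond to scalar shifts, for sums of convex functions. These results do not cover \eqref{wls}. Such a matrix may be arbitrarily ill-conditioned, so that no fixed number of products can replace the solve. It also need not commute with $P$ or $A_2^TA_2$, so that the iterates leave every rational Krylov subspace of the usual kind.

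Our hard problems are Gaussian. The behavior of CG itself on Gaussian data is known \cite{DT}, and conditioning a Gaussian matrix on its products is standard \cite{BM,BHSW}. The difficulty is that after a solve the unobserved part of the matrix is no longer Gaussian. Our main tool, Theorem \ref{decomp}, bounds this distortion by a factor $e^{O(n^{3/4})}$ outside an exponentially unlikely event, uniformly in the weights. It also describes the solution by two nearly Gaussian vectors. This description is modeled on Gordon's auxiliary problem \cite{Go} and the convex Gaussian min-max theorem \cite{TOH}, of which a conditional version appears in \cite{CM}. We do not use those comparison theorems. Instead we estimate a density by the coarea formula, as in the Kac--Rice method \cite{AW}.

Section \ref{sec2} defines the class of methods and recalls the upper bound. Section \ref{sec3} analyzes one step applied to a Gaussian matrix. Section \ref{sec4} proves the lower bound, and Section \ref{sec5} contains concluding remarks.

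\section{Iterative methods with definite inner solves}\label{sec2}

\subsection{The class of methods}

We allow a family of inner systems that is somewhat larger than \eqref{wls}.

\begin{definition}\label{def}\rm
A \emph{$k$-step method} knows $A_1$ and $b$, may draw random numbers, and may perform any computation on the data available to it. It learns about $A_2$ only through $k$ steps of the following two kinds.
\begin{enumerate}
\item[(i)] \emph{Product step.} The method chooses $x$ and receives $A_2x$. It then chooses $y$ and receives $A_2^Ty$. The opposite order is also allowed.
\item[(ii)] \emph{Definite step.} The method chooses a vector $f$ and square matrices $\cC,\cD$ of order $n+q$ such that $\cC\cD^T$ is positive semidefinite. It receives the solution $z=(x;y)$ of
\begin{equation}\label{step}
\big(\cC+\cD\,\cB(A_2)\big)z=f,
\end{equation}
together with $A_2x$ and $A_2^Ty$. If the system is singular, it is told only that.
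\end{enumerate}
In both cases $z=(x;y)$ is called the \emph{vector of the step}, with $z=0$ for a singular step. All choices, and the output $x_k$, are Borel functions of the earlier answers and the random numbers.
\end{definition}

\begin{example}\rm
Consider GMRES or flexible GMRES for \eqref{block}, preconditioned from the right by one of the four splittings in \cite{KS}. An iteration applies the preconditioner to $(r_1;r_2;r_3)$ and multiplies the result $(z_1;z_2;z_3)$ by the coefficient matrix. Since $z_3=r_3$, it needs $A_2^Tr_3$ and then $A_2z_2$. This is one product step, however $\hat P$ is built from $A_1$ and however the inner system is solved.
\end{example}

\begin{example}\rm
A solve of $(D+A^TWA)x=v+A^T(r_1;r_2)$ with $D,W\succeq0$ is one definite step. Indeed, let
\[
\Omega=\begin{pmatrix}D+A_1^TW_{11}A_1&A_1^TW_{12}\\W_{21}A_1&W_{22}\end{pmatrix}\succeq0,\quad
\cC=\begin{pmatrix}\Omega_{11}&0\\-\Omega_{21}&I\end{pmatrix},\quad
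\cD=\begin{pmatrix}I&-\Omega_{12}\\0&\Omega_{22}\end{pmatrix},
\]
and $f=(v+A_1^Tr_1;-r_2)$. Eliminating $y$ from \eqref{step} gives the required system. The quadratic form of $\cC\cD^T$ at $(x;y)$ equals that of $\Omega$ at $(x;-y)$, so it is nonnegative. Thus a regularized least squares problem formed from any subset, reweighting or sketch of the rows of $A$ costs one step, provided that its solution is unique.
\end{example}

\subsection{The accelerated block-splitting iteration}

The $x$-component of the stationary iterations called IBS2 and IBS4 in \cite{KS} satisfies
\begin{equation}\label{sweep}
x^{(i+1)}=x^{(i)}+\hat P^{-1}A^TH(b-Ax^{(i)}).
\end{equation}
The following bound is a direct application of the Chebyshev semi-iterative method \cite{GV}.

\begin{theorem}\label{upper}
Let $0<\gamma<1$, $\gamma(A)\ge\gamma$ and $\hat P=P$. Started from zero, the Chebyshev acceleration of \eqref{sweep} is a $k$-step method with $\|x_k-x^*\|_P\le2\varrho_\gamma^k\|x^*\|_P$.
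\end{theorem}

\begin{proof}
A sweep needs $A_2x$ and then $A_2^T(b_2-A_2x)$, which is one product step. The matrix $P^{-1}S$ is self-adjoint in the $P$-inner product, with spectrum in $[\gamma,1]$. After $k$ sweeps, $x^*-x_k=\phi_k(P^{-1}S)x^*$, where $\phi_k$ is the Chebyshev polynomial of degree $k$ for $[\gamma,1]$, normalized by $\phi_k(0)=1$. Its maximum modulus on this interval is $2/(\varrho_\gamma^k+\varrho_\gamma^{-k})$.
\end{proof}

\section{Analysis of a single step}\label{sec3}

Fix $\gamma\in(0,1)$ and put
\[
\zeta=\sqrt{\varrho_\gamma},\qquad s=\zeta+\zeta^{-1}=\frac2{\sqrt{1-\gamma}},\qquad s_0=\frac{s+2}2.
\]
In this section the steps of Definition \ref{def} are applied to a matrix $G\in\R^{n\times n}$ in place of $A_2$. We fix $f^*=(f_1^*;f_2^*)\in\R^{2n}$ and, when $\|G\|<s$, define
\begin{equation}\label{zstar}
z^*=(sI-\cX(G))^{-1}f^*.
\end{equation}
We also fix a small tolerance $\delta\in(0,1)$. The positive constants $c$ and $C$ may change from line to line. They, and the threshold implicit in ``large $n$'', depend only on $\gamma$ and $\delta$.

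We need the following known facts; see \cite{DS} for (i), \cite{BS} for (ii) and \cite{CW} for (iii).

\begin{lemma}\label{known}
Let $Z\in\R^{l\times l}$, $l\le n$, have independent $N(0,1/n)$ entries, and let $t>0$.
\begin{enumerate}
\item[\rm(i)] If $\psi$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(\psi(Z)\ge\mathbb E\psi(Z)+t)\le e^{-nt^2/(2L^2)}$. Moreover, $\Pr(\|Z\|\ge2+t)\le e^{-nt^2/2}$.
\item[\rm(ii)] If $n\to\infty$ and $l/n\to1$, then $\|Z\|\to2$ in probability, and the expected spectral distribution of $\cX(Z)$ tends weakly to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. Also, $\int(s-\lambda)^{-1}d\mu_{\rm sc}(\lambda)=\zeta$.
\item[\rm(iii)] A nonzero polynomial $\psi$ of degree at most $d$ satisfies $\Pr(|\psi(Z)|\le t\|\psi\|_{L^2})\le C_0\,d\,t^{1/d}$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\subsection{Partial information about a Gaussian matrix}

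A \emph{state of order $j$} consists of two $j$-dimensional subspaces $E_1,E_2\subset\R^n$ and an affine set
\[
\cL=\{G:\ Gx=G_0x\text{ for }x\in E_1,\ \ G^Ty=G_0^Ty\text{ for }y\in E_2\}.
\]
All states below have order at most $n^{1/4}$. We write $E=E_1\times E_2$ and $l=n-j$. Orthonormal bases of $E_1^\perp$ and $E_2^\perp$ identify $E^\perp$ with $\R^{2l}$, and they identify $G\in\cL$ with its \emph{free block} $Z\in\R^{l\times l}$. The compressions of $\cX(G)$ and $\cB(G)$ to $E^\perp$ are then $\cX(Z)$ and $\cB(Z)$. Let $\Gamma_\cL$ be the law on $\cL$ under which the entries of $Z$ are independent $N(0,1/n)$ variables. The subspace
\[
\cK=\Pi_{E^\perp}\big(\cX(G)E+\spn\{(f_1^*;0),(0;f_2^*)\}\big)
\]
is the same for all $G\in\cL$. It is a product of two subspaces of $\R^l$, and $\dim\cK\le2j+2$.

Let $\beta=\int(s-\lambda)^{-2}d\mu_{\rm sc}(\lambda)>0$. We call $G\in\cL$ \emph{isotropic for $\cL$} if $\|Z\|\le s_0$ and $R=(sI-\cX(Z))^{-1}$ satisfies
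\[
\|\Pi_\cK(R-\zeta I)\Pi_\cK\|\le\delta,\qquad\|\Pi_\cK(R^2-\beta I)\Pi_\cK\|\le\delta.
\]

\begin{lemma}\label{iso}
For large $n$ and every state $\cL$, the matrix $G$ is isotropic for $\cL$ with $\Gamma_\cL$-probability at least $1-e^{-cn}$.
\end{lemma}

\begin{proof}
Let $\phi(\lambda)=(s-\min\{\lambda,s_0\})^{-i}$ with $i=1$ or $2$. This function is bounded and Lipschitz, and $\phi(\cX(Z))=R^i$ when $\|Z\|\le s_0$. The law of $Z$ is invariant under transposition and under orthogonal transformations on either side. Hence $\mathbb E\phi(\cX(Z))$ is a multiple of $I$, and by Lemma \ref{known}(ii) the multiple tends to $\zeta$ or $\beta$, respectively.

For symmetric matrices, $\|\phi(X)-\phi(Y)\|_F\le\mathrm{Lip}(\phi)\|X-Y\|_F$. By Lemma \ref{known}(i), for each unit vector $d$ the number $d^T\phi(\cX(Z))d$ is therefore within $\delta/4$ of its mean, except with probability $e^{-cn}$. A union bound over a $1/4$-net of the unit sphere of $\cK$, with at most $9^{\dim\cK}$ points, and the bound on $\|Z\|$ complete the proof.
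\end{proof}

A \emph{refinement} $\cL'$ of $\cL$ is obtained by choosing unit vectors $u,v\in\R^l$ and fixing compatible values of $Zu$ and $Z^Tv$. It is a state of order $j+1$, with $E'=E+\spn\{(u;0),(0;v)\}$. We regard it as the point $(u,v,Zu,Z^Tv)$ of $\R^{4l}$. The law $\Gamma_{\cL'}$ depends weakly continuously on this point.

The refinement is \emph{regular} if there are real numbers $a_1,a_2$ with
\begin{equation}\label{reg1}
a_1+a_2=v^TZu,\qquad a_1a_2\le0,
\end{equation}
such that $g=Zu-a_1v$ and $h=Z^Tv-a_2u$ satisfy
\begin{equation}\label{reg2}
\big|\|g\|^2-1\big|\le\delta,\qquad\big|\|h\|^2-1\big|\le\delta,\qquad\|\Pi_\cK(h;g)\|\le\delta.
\end{equation}
In that case $a_1=u^Th$ and $a_2=v^Tg$, so $|a_1|,|a_2|\le1+\delta$. It follows that the regular refinements form a compact set. The sign condition in \eqref{reg1} will come from the definiteness of the step.

\subsection{The distribution of the matrix after a definite solve}

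The next theorem is the central result of this section. Its constants do not depend on the system being solved.

\begin{theorem}\label{decomp}
Let $n$ be large and let $\cL$ be a state. Let $\cF\in\R^{2l\times2l}$ be positive definite, and let $f\in\R^{2l}$ be such that both halves of $\cF^{-1}f$ are nonzero. Put $z(Z)=(\cF+\cB(Z))^{-1}f$. Then there is a measure $\nu$ of total mass at most $e^{Cn^{3/4}}$ such that, for every Borel set $\cO\subset\cL$,
\begin{equation}\label{dom}
\Gamma_\cL(\cO)\le e^{-cn}+\int\Gamma_{\cL'}(\cO\cap\cL')\,d\nu(\cL').
\end{equation}
The measure $\nu$ is carried by regular refinements on which $z(Z)$ is constant and belongs to $\spn\{(u;0),(0;v)\}$.
\end{theorem}

\begin{proof}
Write $M=\cF+\cB(Z)$, $z=z(Z)=(x;y)$ and $\eta=n^{-1/4}$. The matrix $M$ is positive definite for every $Z$. The proof has four parts.

\medskip
\noindent{\small Part 1: localization.}
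By Cramer's rule, $\|x\|^2$ and $\|y\|^2$ are quotients of polynomials in $Z$ of degree at most $4n$, none of which vanishes at $Z=0$. By Lemma \ref{known}(iii) and Markov's inequality, each of these polynomials is within a factor $e^{8n^2}$ of its $L^2$-norm, except with probability $O(ne^{-2n})$. We discard these events and the event $\|Z\|>4$. Then $\ln\|x\|$ and $\ln\|y\|$ lie in fixed intervals of length $O(n^2)$.

Put $u=x/\|x\|$, $v=y/\|y\|$ and $\chi=v^TZu$. The remaining matrices are covered by $O(n^7)$ cells of the form
\[
r_1\le\|x\|<r_1e^{1/n},\qquad r_2\le\|y\|<r_2e^{1/n},\qquad\chi_0\le\chi<\chi_0+\eta,
\]
with $|\chi_0|\le5$. It suffices to construct $\nu$ for one cell and then sum over the cells.

Let $\Lambda=\diag(r_1I,r_2I)$. Since $\Lambda\cB(Z)\Lambda=r_1r_2\cB(Z)$, we may replace $\cF$, $f$ and $z$ by $\Lambda\cF\Lambda/(r_1r_2)$, $\Lambda f/(r_1r_2)$ and $\Lambda^{-1}z$. Thus we assume that $r_1=r_2=1$.

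\medskip
\noindent{\small Part 2: a determinant estimate.}
Expand
\begin{equation}\label{coef}
\det\big(\cF+\eta I+\diag(t_1I,t_2I)\big)=\sum_{i,i'}e_{ii'}\,t_1^it_2^{i'}.
\end{equation}
Each $e_{ii'}$ is a sum of principal minors of the positive definite matrix $\cF+\eta I$, so it is positive.

A minor of $\cB(Z)$ is zero or, up to sign, a product of two minors of $Z$. Distinct minors of $Z$ are orthogonal in $L^2$, and a minor of order $i$ has second moment $i!/n^i$. Hence the only minors of $\cB(Z)$ with nonzero mean are the principal ones with equally many indices in the two halves, and these are squares of minors of $Z$. The expansion of the determinant of a sum in complementary minors now gives
\[
\mathbb E\det(M+\eta I)=\sum_{i=0}^l\frac{i!}{n^i}\,e_{ii}.
\]
Let $i$ be the index of a largest term and put $\sigma=i/n\in[0,1]$. By Stirling's bound, $i!/n^i\le3\sqrt n\,\sigma^ie^{-n\sigma}$, with $0^0=1$. Define $a_1\le0\le a_2$ and $\Sigma$ by
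\[
a_1+a_2=\chi_0,\qquad a_1a_2=-\sigma,\qquad\Sigma=\eta I+\diag(a_2I,-a_1I).
\]
Then $|a_1|,|a_2|\le6$. Taking $(t_1,t_2)=(a_2,-a_1)$ in \eqref{coef} shows that $e_{ii}\sigma^i\le\det(\cF+\Sigma)$. Therefore
\[
\mathbb E\det(M+\eta I)\le6n^{3/2}e^{-n\sigma}\det(\cF+\Sigma).
\]
Since $\|(M+\eta I)^{-1}\|\le1/\eta$, the function $Z\mapsto\ln\det(M+\eta I)$ is Lipschitz with constant $2\sqrt n/\eta$. We apply Jensen's inequality and Lemma \ref{known}(i) with $t=3n^{3/4}$. After discarding an event of probability at most $e^{-n}$, we have
\begin{equation}\label{det}
\det(M+\eta I)\le e^{-n\sigma+Cn^{3/4}}\det(\cF+\Sigma).
\end{equation}

\medskip
\noindent{\small Part 3: a change of variables.}
Define
\begin{equation}\label{w}
w=f-(\cF+\Sigma)z=(\cB(Z)-\Sigma)z.
\end{equation}
Because $\cB(Z)$ is skew-symmetric, $z$ lies on the ellipsoid $z^T\cF z=z^Tf$. The first expression in \eqref{w} is an invertible affine function of $z$. Hence $w$ lies on a fixed ellipsoid $\mathcal Q\subset\R^{2l}$ of dimension $2l-1$. The fiber of the map $Z\mapsto w$ is
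\[
\cL_w=\{Z:\ \cB(Z)z=f-\cF z\}.
\]
This set fixes exactly $Zu$ and $Z^Tv$. It is thus a refinement, and $z(Z)$ is constant on it.

We next estimate the normal Jacobian $J$ of $Z\mapsto w$. The differential is
\[
dw=T\,\cB(dZ)z,\qquad T=(\cF+\Sigma)M^{-1}=I+(\Sigma-\cB(Z))M^{-1}.
\]
The linear map $dZ\mapsto\cB(dZ)z$ has range $z^\perp$. Its nonzero singular values are $\|x\|$ and $\|y\|$, each $l-1$ times, and $\|z\|$ once. All of them are at least $1$ in the cell. The restriction of $T$ to $z^\perp$ multiplies volumes by $|\det T|\,\|T^{-T}z\|/\|z\|$, which is at least $|\det T|/\|T\|$. Consequently,
\[
\frac1J\le\frac{(1+C\|M^{-1}\|)\det M}{\det(\cF+\Sigma)}.
\]
Now $(M+\eta I)^T(M+\eta I)\succeq M^TM+\eta^2I$. Comparing singular values, we find that $\det M\le\det(M+\eta I)$ and $\|M^{-1}\|\det M\le\eta^{-1}\det(M+\eta I)$. Together with \eqref{det}, this gives
\begin{equation}\label{jac}
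1/J\le e^{-n\sigma+Cn^{3/4}}
\end{equation}
for every matrix of the cell that has not been discarded.

Let $\mathcal Q_0$ be the set of those $w\in\mathcal Q$ whose fiber lies in the cell and has $\|Zu\|,\|Z^Tv\|\le4$. For $w\in\mathcal Q_0$ put
\[
a_2'=a_2+\chi-\chi_0,\qquad g=Zu-a_1v,\qquad h=Z^Tv-a_2'u.
\]
The pair $(a_1,a_2')$ satisfies \eqref{reg1}, and the second expression in \eqref{w} gives
\begin{equation}\label{wgh}
\|w-(h;-g)\|\le C\eta.
\end{equation}
The squared Frobenius distance from $0$ to $\cL_w$ is
\[
\|Zu\|^2+\|Z^Tv\|^2-\chi^2=\|g\|^2+\|h\|^2+2a_1a_2'=\|w\|^2-2\sigma+O(\eta).
\]
So the density of $\Gamma_\cL$ at a point of $\cL_w$ is the density of $\Gamma_{\cL_w}$ multiplied by
\[
(n/2\pi)^{(2l-1)/2}\exp\big(-n\|w\|^2/2+n\sigma+O(n^{3/4})\big).
\]
The factor $e^{n\sigma}$ cancels the factor $e^{-n\sigma}$ in \eqref{jac}. Let $\cO_0$ be the part of $\cO$ that lies in the cell and has not been discarded. The coarea formula yields
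\begin{equation}\label{coarea}
\Gamma_\cL(\cO_0)\le e^{Cn^{3/4}}\int_{\mathcal Q_0}\Gamma_{\cL_w}(\cO\cap\cL_w)\,d\mu(w),
\end{equation}
where $\mu$ is surface measure on $\mathcal Q$ with the weight $(n/2\pi)^{(2l-1)/2}e^{-n\|w\|^2/2}$.

\medskip
\noindent{\small Part 4: most fibers are regular.}
If $\Pi$ is an orthogonal projector of rank $r$ and $|t|\le1/2$, then
\begin{equation}\label{mgf}
\int_{\mathcal Q}e^{nt\|\Pi w\|^2/2}\,d\mu(w)\le5l\,(1-t)^{-r/2}.
\end{equation}
To see this, use orthonormal coordinates in which $\Pi$ is diagonal. The unit normal $\mathbf n$ of $\mathcal Q$ satisfies $1\le\sum_{i=1}^{2l}|\mathbf n_i|$. In the integral containing $|\mathbf n_i|$, drop the nonpositive term of the total exponent that involves $w_i$, and project along the $i$th axis. Each line meets $\mathcal Q$ at most twice, so this integral is at most $2\sqrt{3/2}\,(1-t)^{-r/2}$. Summing over $i$ gives \eqref{mgf}.

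In particular, $\mu(\mathcal Q)\le5l$. Apart from the factor $5l$, the right-hand side of \eqref{mgf} is the moment generating function of a chi-squared variable, so Chernoff's bound applies. We use it with $t=\pm\delta/4$ for the two halves $w',w''$ of $w$, and with $t=1/2$ for $\Pi_\cK$. Since $n-l$ and $\dim\cK$ are $O(n^{1/4})$, the inequalities
\[
\big|\|w'\|^2-1\big|\le\delta/2,\qquad\big|\|w''\|^2-1\big|\le\delta/2,\qquad\|\Pi_\cK w\|\le\delta/2
\]
hold outside a set of $\mu$-measure at most $e^{-cn}$. For large $n$, that set contributes at most $e^{-cn/2}$ to \eqref{coarea}.

For all other $w\in\mathcal Q_0$, the estimate \eqref{wgh} and the product form of $\cK$ imply \eqref{reg2}. We take $\nu$ to be the image under $w\mapsto\cL_w$ of the measure $e^{Cn^{3/4}}\mu$ restricted to these $w$.
\end{proof}

We say that a refinement $\cL'$ \emph{settles} a step if the answer is the same for all $G\in\cL'$ at which the step is not singular, and the vector of the step then lies in $E'$.

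\begin{corollary}\label{allsteps}
Let $n$ be large and let $\cL$ be a state. Consider a product step, or a definite step that is not singular on all of $\cL$. Then \eqref{dom} holds with a measure $\nu$ of mass at most $e^{Cn^{3/4}}$ that is carried by regular refinements settling the step.
\end{corollary}

\begin{proof}
Consider first a product step in which $x$ is chosen first; the other order is symmetric. Let $u$ be a unit vector parallel to the component of $x$ in $E_1^\perp$, chosen arbitrarily if that component is zero. The Gaussian vector $g=Zu$ determines $y$, and we define $v$ from $y$ in the same way. Given $g$, the vector $h=(I-uu^T)Z^Tv$ is centered Gaussian with covariance $(I-uu^T)/n$. Given $g$ and $h$, the conditional law of $G$ is $\Gamma_{\cL'}$. With $a_1=0$ and $a_2=v^Tg$, the refinement is regular except with probability $e^{-cn}$. We take $\nu$ to be its law, restricted to the regular refinements.

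Now consider a definite step. Its determinant is a nonzero polynomial in $Z$, so the solution $z$ exists almost surely, and $(\cC\ \ \cD)$ has full row rank. For $t>0$ put $\cC_t=\cC+t\cD$ and $\cD_t=\cD+t\cC$. Then
\[
\cC_t\cD_t^T=\cC\cD^T+t^2\cD\cC^T+t(\cC\cC^T+\cD\cD^T)
\]
is positive definite. Hence $\cD_t$ is nonsingular and $\cD_t^{-1}\cC_t$ is positive definite. Let $z_t$ solve
\[
\big(\cD_t^{-1}\cC_t+\cB(G)\big)z_t=\cD_t^{-1}f_t,\qquad\|f_t-f\|\le t.
\]
Eliminate the component of $z_t$ in $E$, which is an affine function of the component in $E^\perp$. Schur complements of positive definite matrices are positive definite, so the reduced system has the form treated in Theorem \ref{decomp}. A generic choice of $f_t$ satisfies the hypothesis on the right-hand side. We obtain measures $\nu_t$ satisfying \eqref{dom}, carried by regular refinements on which $z_t$ is constant and lies in $E'$.

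Since $z_t\to z$ almost surely as $t\to0$, there is a number $r_0$ such that $\Gamma_\cL(\|z_t\|>r_0)\le e^{-n}$ for all small $t$. At the cost of adding $e^{-n}$ to \eqref{dom}, we restrict $\nu_t$ to the refinements with $\|z_t\|\le r_0$. The regular refinements form a compact set, so $\nu_t$ converges weakly to a measure $\nu$ along some sequence $t\to0$.

Inequality \eqref{dom} extends from indicators to all Borel functions with values in $[0,1]$. For continuous functions it passes to the limit. It then holds for $\nu$ and all Borel sets, by the regularity of finite Borel measures.

Finally, each $\cL'$ in the support of $\nu$ is a limit of refinements with $\|z_t\|\le r_0$. A limit point of these vectors lies in $E'$ and solves the unperturbed system for every $G\in\cL'$. Thus $\cL'$ settles the step.
\end{proof}

\subsection{The progress made in one step}

\begin{theorem}\label{progress}
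Let $0<\theta<\varrho_\gamma$. If $\delta$ is small enough in terms of $\gamma$ and $\theta$, then the following holds. Suppose that $\cL'$ is a regular refinement of $\cL$, and that $G\in\cL'$ satisfies $\|G\|<s$ and is isotropic for both $\cL$ and $\cL'$. Then
\[
\dist(z^*,E')\ge\theta\,\dist(z^*,E).
\]
\end{theorem}

\begin{proof}
In this proof the constants in $O(\cdot)$ depend only on $\gamma$, and primes refer to $\cL'$. Let $e$ and $e'$ be the components of $z^*$ in $E^\perp$ and $E'^\perp$. Projecting \eqref{zstar} onto $E^\perp$ gives
\begin{equation}\label{ed}
(sI-\cX(Z))e=d,\qquad d=\Pi_{E^\perp}\big(f^*+\cX(G)\Pi_Ez^*\big)\in\cK.
\end{equation}
The case $d=0$ is trivial, so we scale $f^*$ to have $\|d\|=1$. Put
\[
V=\begin{pmatrix}u&0\\0&v\end{pmatrix},\qquad
F=\begin{pmatrix}0&h\\g&0\end{pmatrix},\qquad
N=V^TF=\begin{pmatrix}0&a_1\\a_2&0\end{pmatrix}.
\]
By regularity,
\begin{equation}\label{rel}
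\cX(Z)V=F+VN^T,\qquad F^TF=I+O(\delta),\qquad F^Td=O(\delta).
\end{equation}
Write $e=V\xi+e'$, $r=V^Td$ and $F'=F-VN$. Then $\|\xi\|\le\|R\|=O(1)$, and the columns of $F'=(I-VV^T)\cX(Z)V$ lie in $\cK'$. The components of \eqref{ed} in the range of $V$ and in its complement are
\begin{equation}\label{split}
(sI-N-N^T)\xi-F'^Te'=r,\qquad e'=R'd',
\end{equation}
where $d'=(I-VV^T)(d+F\xi)\in\cK'$.

Isotropy for $\cL'$ and \eqref{rel} give
\[
F'^Te'=\zeta F'^Td'+O(\delta)=\zeta\big(\xi-N^T(r+N\xi)\big)+O(\delta).
\]
Substituting this in \eqref{split} and using $s=\zeta+\zeta^{-1}$, we obtain
\[
(I-\zeta N^T)\big(\zeta^{-1}\xi-N\xi-r\big)=O(\delta).
\]
The first factor has a bounded inverse, since its determinant is $1-\zeta^2a_1a_2\ge1$. Therefore
\begin{equation}\label{rxi}
r+N\xi=\zeta^{-1}\xi+O(\delta),
\end{equation}
and hence
\begin{equation}\label{loss}
\|d'\|^2=\|d+F\xi\|^2-\|r+N\xi\|^2=1-(\zeta^{-2}-1)\|\xi\|^2+O(\delta).
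\end{equation}

It remains to bound $\xi$. If $|a_1|,|a_2|\le1$ and $a_1a_2\le0$, then
\begin{equation}\label{twobytwo}
I-NN^T\preceq(1+\zeta^2)(I-\zeta N)(I-\zeta N)^T.
\end{equation}
Indeed, let $\tau=1+\zeta^2+\zeta^4$. The right-hand side minus the left-hand side has the diagonal entries $\zeta^2+\tau a_i^2>0$ and the off-diagonal entries $-\zeta(1+\zeta^2)(a_1+a_2)$. Its determinant is
\[
\zeta^4\big(1-(a_1+a_2)^2\big)-2\zeta^2\tau a_1a_2+\tau^2a_1^2a_2^2,
\]
and all three terms are nonnegative. Since we have $|a_i|\le1+\delta$, inequality \eqref{twobytwo} holds here up to $O(\delta)$.

Let $\omega=(I-\zeta N^T)^{-1}\xi$. By \eqref{rxi} and \eqref{rel},
\[
\|\xi\|^2=\omega^T(I-\zeta N)\xi=\zeta\,\omega^Tr+O(\delta)=\zeta\,d^T(V-FN^T)\omega+O(\delta).
\]
The Cauchy--Schwarz inequality and \eqref{twobytwo} now give
\[
\|\xi\|^4\le\zeta^2\omega^T(I-NN^T)\omega+O(\delta)\le\zeta^2(1+\zeta^2)\|\xi\|^2+O(\delta).
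\]
Thus $\|\xi\|^2\le\zeta^2(1+\zeta^2)+O(\delta)$, and \eqref{loss} yields $\|d'\|^2\ge\zeta^4-O(\delta)$.

Finally, isotropy gives $\|e\|^2=\beta+O(\delta)$ and $\|e'\|^2=(\beta+O(\delta))\|d'\|^2$. Hence $\|e'\|/\|e\|\ge\zeta^2-O(\delta)$. As $\zeta^2=\varrho_\gamma>\theta$, the result follows.
\end{proof}

\section{The optimal convergence rate}\label{sec4}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $0<\gamma<1$ and $0<\theta<\varrho_\gamma$. There are $c_1>0$ and $n_0$, depending only on $\gamma$ and $\theta$, with the following property. Let $n\ge n_0$, let $A_1\in\R^{p\times n}$ have full column rank, let $b\in\R^{p+n}$, and put
\[
A_2=\tfrac12\sqrt{1-\gamma}\;GP^{1/2},
\]
where $G\in\R^{n\times n}$ has independent $N(0,1/n)$ entries. Consider any $k$-step method, deterministic or randomized, with $k\le c_1n^{1/4}$. Then, with probability at least $1-e^{-c_1n}$, we have $S\succ0$ and
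\[
\|x_k-x^*\|_P\ge\frac{\theta^{k+1}}{\sqrt2}\,\|x^*\|_P.
\]
Moreover, $\gamma(A)\to\gamma$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}
We have $A_2=GP^{1/2}/s$ and $\lambda_{\min}(P^{-1}S)=1-\|G\|^2/s^2$. Lemma \ref{known} gives the last assertion. It also shows that $\|G\|<s$, and hence $S\succ0$, except with probability $e^{-cn}$. By conditioning on its random numbers, we may assume that the method is deterministic.

\medskip
\noindent{\small Part 1: reduction to Section \ref{sec3}.}
With $\Lambda=\diag(P^{1/2},I)$ we have $\cB(A_2)=\Lambda\cB(G)\Lambda/s$. In the variable $\Lambda z$, a definite step for $A_2$ becomes a step for $G$ with the matrices $\cC\Lambda^{-1}$ and $\cD\Lambda/s$. This step is definite, because $(\cC\Lambda^{-1})(\cD\Lambda/s)^T=\cC\cD^T/s$. Product steps likewise become product steps for $G$. The normal equations of \eqref{ils} show that
\[
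z^*=(P^{1/2}x^*;\,A_2x^*-b_2)
\]
satisfies \eqref{zstar} with the fixed vector $f^*=s\,(P^{-1/2}A_1^Tb_1;-b_2)$. We fix $\delta$ as in Theorem \ref{progress}.

\medskip
\noindent{\small Part 2: induction on the number of steps.}
Assume that $k+1\le n^{1/4}$ and let $0\le i\le k+1$. Consider a state $\cL$ of order at most $k+1-i$, and a deterministic strategy that makes $i$ steps. Let $Y$ be the span of the vectors of these steps, and put
\[
\cO=\big\{G\in\cL:\ \|G\|<s,\ \ \dist(z^*,E+Y)<\theta^i\dist(z^*,E)\big\}.
\]
Let $\pi_i$ be the supremum of $\Gamma_\cL(\cO)$ over all such states and strategies. Clearly $\pi_0=0$. We claim that, for $i\ge1$,
\begin{equation}\label{rec}
\pi_i\le2e^{-cn}+e^{Cn^{3/4}}\big(e^{-cn}+\pi_{i-1}\big).
\end{equation}

If the first step is singular on all of $\cL$, it can be omitted, and $\Gamma_\cL(\cO)\le\pi_{i-1}$. Otherwise, let $\cO_1$ consist of those $G\in\cO$ that are isotropic for $\cL$ and at which the first step is not singular. By Lemma \ref{iso} and Corollary \ref{allsteps},
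\[
\Gamma_\cL(\cO)\le2e^{-cn}+\int\Gamma_{\cL'}(\cO_1\cap\cL')\,d\nu(\cL').
\]
Fix a regular refinement $\cL'$ that settles the first step. The first answer is constant on $\cO_1\cap\cL'$, so on this set the remaining steps follow one fixed strategy of length $i-1$. Let $Y'$ be the span of their vectors. The first vector lies in $E'$, so $E+Y\subset E'+Y'$. If $G\in\cO_1\cap\cL'$ is also isotropic for $\cL'$, Theorem \ref{progress} gives
\[
\dist(z^*,E'+Y')<\theta^i\dist(z^*,E)\le\theta^{i-1}\dist(z^*,E').
\]
By Lemma \ref{iso} and the definition of $\pi_{i-1}$, it follows that $\Gamma_{\cL'}(\cO_1\cap\cL')\le e^{-cn}+\pi_{i-1}$. This proves \eqref{rec}.

Solving the recursion, we obtain
\[
\pi_{k+1}\le3(k+1)\exp\big(C(k+1)n^{3/4}-cn\big).
\]
If $c_1$ is small and $n$ is large, this is at most $e^{-cn/2}$ for all $k\le c_1n^{1/4}$.

\medskip
\noindent{\small Part 3: the error of the output.}
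Append to the method one product step with $x=x_k$ and $y=A_2x_k-b_2$. In the new variables its vector is $z=(P^{1/2}x_k;A_2x_k-b_2)$. When $\|G\|<s$,
\[
\|z-z^*\|^2=\|x_k-x^*\|_P^2+\|A_2(x_k-x^*)\|^2\le2\|x_k-x^*\|_P^2.
\]
Apply Part 2 to the state of order zero and these $k+1$ steps. Except with probability $\pi_{k+1}+e^{-cn}$, we have $\|G\|<s$ and
\[
\|z-z^*\|\ge\theta^{k+1}\|z^*\|\ge\theta^{k+1}\|x^*\|_P.
\]
Decreasing $c_1$ if necessary completes the proof.
\end{proof}

Let $k^*(\gamma,\varepsilon)$ be the least $k$ with the following property. For all sizes and all $A_1$ and $b$, some randomized $k$-step method achieves $\|x_k-x^*\|_P\le\varepsilon\|x^*\|_P$ with probability at least $1/2$ for every $A_2$ with $\gamma(A)\ge\gamma$.

\begin{corollary}\label{minimax}
For all $\gamma,\varepsilon\in(0,1)$,
\[
\frac{\ln\big(1/(\sqrt2\,\varepsilon)\big)}{2\,\mathrm{artanh}\sqrt\gamma}-1\ \le\ k^*(\gamma,\varepsilon)\ \le\ \left\lceil\frac{\ln(2/\varepsilon)}{2\,\mathrm{artanh}\sqrt\gamma}\right\rceil.
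\]
The upper bound is achieved by the deterministic method of Theorem \ref{upper}.
\end{corollary}

\begin{proof}
Since $\ln(1/\varrho_\gamma)=2\,\mathrm{artanh}\sqrt\gamma$, the upper bound follows from Theorem \ref{upper}. Suppose that $k$ is smaller than the left-hand side, that is, $\varepsilon<\varrho_\gamma^{k+1}/\sqrt2$. By continuity there are $\gamma'\in(\gamma,1)$ and $\theta<\varrho_{\gamma'}$ with $\varepsilon<\theta^{k+1}/\sqrt2$.

Apply Theorem \ref{main} with $\gamma'$, $A_1=I$, $b_1\ne0$ and $b_2=0$. For large $n$, with probability greater than $1/2$ the gap is at least $\gamma$ and the relative error exceeds $\varepsilon$. Hence every $k$-step method fails with probability greater than $1/2$ on some fixed problem with gap at least $\gamma$.
\end{proof}

The lower bound in Corollary \ref{minimax} already holds for $A_1=I$, so it applies to the Euclidean relative error as well. Since $\gamma P\preceq S\preceq P$, the leading term of $k^*$ as $\varepsilon\to0$ is unchanged if the error is measured in the $S$-norm.

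\section{Conclusions}\label{sec5}

We have determined, including the leading constant, the worst-case number of steps needed to solve an ILS problem when $A_2$ is accessed through products and definite solves. The optimal convergence factor is $(1-\sqrt\gamma)/(1+\sqrt\gamma)$, and the accelerated unshifted block splitting attains it. A shift, an inexact inner solver or a nonnegative reweighting can make a step cheaper, and it can help on particular problems. It cannot improve this worst-case factor.

The lower bound uses large problems with a dense square block $A_2$, and we have not quantified the threshold $n_0$. It does not apply to methods that read all entries of $A_2$, such as incomplete hyperbolic factorizations. Nor does it allow an exact inner solve with negative weights, which is an indefinite problem itself, to count as one step. If such an inner problem is solved by products and definite solves, the bound applies to the total number of those steps.

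\end{document}
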